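# A SHORT PROOF OF THE ORACLE INEQUALITY FOR LOCAL BANDWIDTH SELECTION IN FUNCTIONAL NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chagny and Roche (2016) established a nonasymptotic oracle inequality for a kernel regression estimator with functional covariate, tuned at a fixed curve by a Goldenshluger–Lepski rule. We give a short, elementary proof of this inequality for the same estimator, under the same assumptions, and for all the tuning constants allowed by the original proof. Given the design, the random penalty of the rule already has the right size to dominate the noise. One deviation bound, a deterministic comparison and the Cauchy–Schwarz inequality then suffice. The constants are explicit, and the remainder term is reduced from $n^{-1}$ to $n^{-3}$.

**Keywords:** Functional covariate. Kernel regression. Goldenshluger–Lepski method. Oracle inequality.

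**AMS Subject Classification:** 62G08.

## 1. Introduction

### 1.1. Statistical model.

Kernel smoothing is a standard way to predict a real response from a curve, and its accuracy is governed by the choice of a bandwidth. We study this choice in the model

$$Y_i=m(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\quad n\ge2.$$

The $X_i$ are independent copies of a random element $X$ of a separable Hilbert space $(\mathbb H,\|\cdot\|)$. The $\varepsilon_i$ are independent copies of a centred real variable $\varepsilon$ with variance $\sigma^2$, and are independent of the design $(X_1,\dots,X_n)$.

The target is $m(x_0)$, where $x_0\in\mathbb H$ is fixed and is omitted from most of the notation. For $h>0$, define the small ball probability and the local sample size by

$$\varphi(h)=\mathbb P(\|X-x_0\|\le h),\qquad N_h=\sum_{i=1}^n\mathbf 1_{\{\|X_i-x_0\|\le h\}}.$$

When $N_h\ge1$, the estimator with kernel $K$ and bandwidth $h$ is

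$$\widehat m_h=\sum_{i=1}^nW_h^{(i)}Y_i,\qquad W_h^{(i)}=\frac{K(\|X_i-x_0\|/h)}{\sum_{j=1}^nK(\|X_j-x_0\|/h)}.\tag{1}$$

### 1.2. State of the art and motivation.

For functional covariates, the estimators (1) go back to Ferraty and Vieu (2000). Chagny and Roche (2016) select $h$ by a rule inspired by Goldenshluger and Lepski (2011). Their Theorem 1 bounds the resulting risk by the best bias-variance compromise over a collection of bandwidths, up to a logarithmic factor. Chowdhury and Chaudhuri (2016) extend the procedure to more general regression problems and derive asymptotic rates.

The original proof replaces the random denominator in (1), and the random penalty of the rule, by deterministic quantities. Each replacement requires its own concentration bound and its own exceptional events. The proof also uses a risk bound at fixed bandwidth, and an integrated form of Bernstein's inequality to control the expectation of the selection criterion.

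For other rules of Lepski type, it is known that the local sample size can be kept random. Gaïffas (2005) works conditionally on the design, with a real covariate and Gaussian errors. Delattre and Gaïffas (2011) obtain random rates for sub-Gaussian martingale errors, with the rectangular kernel and a geometric grid. Kpotufe and Garg (2013) prove high-probability bounds in metric spaces. These results do not contain the theorem of Chagny and Roche, but they suggest that both replacements can be avoided.

### 1.3. Contribution and overview.

Our proof rests on three observations.

- The weights sum to one and are of order at most $1/N_h$. Given the design, the noise can therefore be compared directly with the random penalty.
- The only information needed about the design is the one-sided bound $N_h\ge n\varphi(h)/2$.
- Whichever bandwidth is selected, the noise term is a convex combination of the $\varepsilon_i$. A bound in probability thus gives a bound in expectation at once.

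As a result, we need no deterministic version of the criterion, no concentration bound for the kernel denominator, no risk bound at fixed bandwidth and no integration of tails. The expectation of the criterion is never computed.

The individual tools are not new. The deviation bound uses the exponential-moment method of Bernstein and Chernoff (see Chernoff 1952), with conditioning on the design as in Gaïffas (2005). The bias is bounded as in Chagny and Roche (2016). The comparison (10) below appears in Lacour and Massart (2016, proof of Proposition 1). Arguing deterministically on a single event is a classical way to analyse Lepski's method; see, e.g., Juditsky and Nemirovski (2009). Our contribution is to show that these few steps give the whole theorem.

Section 2 states the deviation bound. Section 3 recalls the selection rule and states the oracle inequality. Section 4 contains the proofs, which rely on none of the cited results.

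## 2. Error of an estimator with fixed bandwidth

### 2.1. Assumptions.

The conditions on the kernel, the regression function and the noise are those of Chagny and Roche (2016).

$(H_K)$ For some $c_K,C_K>0$, we have $c_K\mathbf 1_{[0,1]}\le K\le C_K\mathbf 1_{[0,1]}$.

$(H_m)$ For some $\beta\in(0,1]$ and $C_m>0$, we have $|m(x)-m(x')|\le C_m\|x-x'\|^\beta$ for all $x,x'\in\mathbb H$.

$(H_\varepsilon)$ For some $C_\varepsilon>1$, we have $\mathbb E|\varepsilon|^l\le (C_\varepsilon\sigma)^l\,l!/2$ for all integers $l\ge2$.

Throughout, we write $\rho=C_K/c_K\ge1$ and $b=C_\varepsilon\sigma$.

### 2.2. Upper bound for the error.

The stochastic term in the following bound involves the observed count $N_h$, and not its mean.

**Proposition 1.** *Assume $(H_K)$, $(H_m)$ and $(H_\varepsilon)$, and let $h>0$ satisfy $\varphi(h)\ge32\ln(n)/n$. With probability at least $1-3n^{-4}$,*

$$N_h\ge\frac{n\varphi(h)}2\qquad\text{and}\qquad|\widehat m_h-m(x_0)|\le C_mh^\beta+4\rho b\sqrt{\frac{\ln n}{N_h}}.\tag{2}$$

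## 3. Adaptive estimation

### 3.1. Bandwidth selection.

Let $\mathcal H_n$ be a finite, nonempty, deterministic set of bandwidths, with largest element $h_{\max}$. Let $\widehat{\mathcal H}_n=\{h\in\mathcal H_n:N_h\ge1\}$. For $h\in\widehat{\mathcal H}_n$ and a constant $\kappa>0$, set

$$\widehat V(h)=\kappa\sigma^2\frac{\ln n}{N_h},\qquad\widehat A(h)=\max_{h'\in\widehat{\mathcal H}_n}\Big((\widehat m_{h'}-\widehat m_{h\vee h'})^2-\widehat V(h')\Big)_+.$$

The selected bandwidth is

$$\widehat h\in\operatorname*{argmin}_{h\in\widehat{\mathcal H}_n}\big\{\widehat A(h)+\widehat V(h)\big\},\tag{3}$$

with ties broken in any measurable way. This is the rule of Chagny and Roche (2016), who discard the bandwidths with $N_h=0$ by giving them an infinite penalty. The estimator $\widehat m_{\widehat h}$ exists exactly on the event $D=\{N_{h_{\max}}\ge1\}$.

### 3.2. Assumptions.

$(H_{\mathcal H_n})$ The set $\mathcal H_n$ has at most $n$ elements, and each of them satisfies $\varphi(h)\ge C_0\ln(n)/n$, where $C_0\ge32$.

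$(H_\kappa)$ $\kappa\ge96\rho^2C_\varepsilon^2$.

Chagny and Roche specify $C_0$ and $\kappa$ in the course of their proof (Sections 5.3 and 5.4). They require $C_0>36$, $C_0\ge16(\rho^2+\rho/2)$ and $\kappa\ge96\rho^2C_\varepsilon^2\max(8/C_0,1)$. All these values are covered here.

### 3.3. Theoretical results.

**Theorem 1.** *Assume $(H_K)$, $(H_m)$, $(H_\varepsilon)$, $(H_{\mathcal H_n})$ and $(H_\kappa)$. Then*

$$\mathbb E\Big[\big(\widehat m_{\widehat h}-m(x_0)\big)^2\mathbf 1_D\Big]\le\min_{h\in\mathcal H_n}\left\{54C_m^2h^{2\beta}+10\kappa\sigma^2\frac{\ln n}{n\varphi(h)}\right\}+\frac{6C_m^2h_{\max}^{2\beta}}{n^3}.\tag{4}$$

In particular, the risk is at most

$$c\min_{h\in\mathcal H_n}\left\{h^{2\beta}+\sigma^2\frac{\ln n}{n\varphi(h)}\right\}+\frac Cn,\tag{5}$$

with $c=\max(54C_m^2,10\kappa)$ and $C=6C_m^2\max(1,h_{\max}^2)$. This is Theorem 1 of Chagny and Roche (2016).

*Remark 1.* The restriction to $D$ is implicit in the original theorem, whose proof uses throughout that the weights sum to one. If the estimator is set to $0$ outside $D$, its total risk exceeds the left-hand side of (4) by exactly

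$$m(x_0)^2\big(1-\varphi(h_{\max})\big)^n\le m(x_0)^2\,n^{-32}.$$

No convention outside $D$ avoids some additional term. To see this, take $\mathcal H_n=\{1\}$ and $n$ such that $C_0\ln(n)/n\le1/2$. Let $X$ be uniform on $\{x_0,x_1\}$, where $d=\|x_1-x_0\|>1$. The two functions $x\mapsto\pm C_m\|x-x_1\|^\beta$ satisfy $(H_m)$ and produce the same data on $D^c$. Any estimator therefore has total risk at least $2^{-n}C_m^2d^{2\beta}$ for one of them. This tends to infinity with $d$, whereas (5) does not depend on $d$.

*Remark 2.* The proof does not use the linear structure of $\mathbb H$, and it uses $(H_m)$ only with $x'=x_0$. Theorem 1 therefore holds in any separable metric space, under a Hölder condition at the single point $x_0$.

## 4. Proofs

### 4.1. Preliminary bounds.

Suppose that $N_h\ge1$. By $(H_K)$, the denominator in (1) is at least $c_KN_h$. Hence

$$\sum_{i=1}^nW_h^{(i)}=1,\qquad0\le W_h^{(i)}\le\frac\rho{N_h}\mathbf 1_{\{\|X_i-x_0\|\le h\}}.\tag{6}$$

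Together with $(H_m)$, this gives

$$|\widehat m_h-m(x_0)|\le C_mh^\beta+|Z_h|,\qquad\text{where }Z_h=\sum_{i=1}^nW_h^{(i)}\varepsilon_i.\tag{7}$$

Next, let $b|t|\le1/2$. Expanding the exponential, and using $\mathbb E[\varepsilon]=0$ and $(H_\varepsilon)$, we get

$$\mathbb E\big[e^{t\varepsilon}\big]\le1+\frac12\sum_{l\ge2}(b|t|)^l\le1+b^2t^2\le e^{b^2t^2}.\tag{8}$$

### 4.2. Proof of Proposition 1.

The variable $N_h$ is binomial with mean $\mu=n\varphi(h)\ge32\ln n$. Since $e^{-1/2}\le5/8$, Markov's inequality gives

$$\mathbb P(N_h<\mu/2)\le e^{\mu/4}\,\mathbb E\big[e^{-N_h/2}\big]\le e^{\mu/4}\Big(1-\tfrac38\varphi(h)\Big)^n\le e^{-\mu/8}\le n^{-4}.$$

Now condition on a design for which $N_h\ge\mu/2$, so that $N_h\ge16\ln n$. The weights are then fixed, and the law of the errors is unchanged. We may assume $b>0$, since otherwise $Z_h=0$. Let

$$\lambda=\frac{2\sqrt{N_h\ln n}}{\rho b}.$$

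By (6),

$$b\lambda W_h^{(i)}\le2\sqrt{\frac{\ln n}{N_h}}\le\frac12,\qquad\sum_{i=1}^n\big(b\lambda W_h^{(i)}\big)^2\le b^2\lambda^2\frac{\rho}{N_h}\le4\ln n.$$

Applying (8) to each of the independent errors yields $\mathbb E[e^{\pm\lambda Z_h}\mid X_1,\dots,X_n]\le n^4$. By Markov's inequality, the conditional probability that $\lambda|Z_h|>8\ln n$ is at most $2n^{-4}$. Since $8\ln(n)/\lambda=4\rho b\sqrt{\ln(n)/N_h}$, Inequality (7) shows that (2) fails with probability at most $n^{-4}+2n^{-4}$. $\square$

### 4.3. Proof of Theorem 1.

Let $\Lambda$ be the event that (2) holds for every $h\in\mathcal H_n$. By Proposition 1 and $(H_{\mathcal H_n})$, we have $\mathbb P(\Lambda^c)\le3n^{-3}$. On $\Lambda$ we have $\widehat{\mathcal H}_n=\mathcal H_n$, so $\Lambda\subset D$.

**• Step 1. Upper bound on $\Lambda$.** This step is deterministic. We square the error bound in (2), using $(u+v)^2\le3u^2+\frac32v^2$ and $\kappa\sigma^2\ge96\rho^2b^2$. For every $h\in\mathcal H_n$,

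$$\big(\widehat m_h-m(x_0)\big)^2\le3C_m^2h^{2\beta}+\tfrac14\widehat V(h).\tag{9}$$

Fix $h\in\mathcal H_n$. If $h'\in\mathcal H_n$ and $h'\le h$, then $\widehat V(h)\le\widehat V(h')$, and (9) gives

$$(\widehat m_{h'}-\widehat m_h)^2\le2\big(\widehat m_{h'}-m(x_0)\big)^2+2\big(\widehat m_h-m(x_0)\big)^2\le12C_m^2h^{2\beta}+\widehat V(h').$$

The bandwidths $h'>h$ contribute $0$ to $\widehat A(h)$. Thus $\widehat A(h)\le12C_m^2h^{2\beta}$.

The definition of $\widehat A$ also gives

$$(\widehat m_{\widehat h}-\widehat m_h)^2\le\widehat A(h\vee\widehat h)+\widehat V(h\wedge\widehat h).\tag{10}$$

Since $\widehat A$ and $\widehat V$ are nonnegative, each term on the right is at most the value of $\widehat A+\widehat V$ at $h$ or at $\widehat h$. By (3), each is therefore at most $\widehat A(h)+\widehat V(h)$. Consequently,

$$\begin{aligned}\big(\widehat m_{\widehat h}-m(x_0)\big)^2&\le4\big(\widehat A(h)+\widehat V(h)\big)+2\big(\widehat m_h-m(x_0)\big)^2\\&\le54C_m^2h^{2\beta}+\tfrac92\widehat V(h)\\&\le54C_m^2h^{2\beta}+9\kappa\sigma^2\frac{\ln n}{n\varphi(h)},\end{aligned}\tag{11}$$

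where the last line uses $N_h\ge n\varphi(h)/2$.

**• Step 2. Upper bound on $D\setminus\Lambda$.** Let $M=\max_{i\le n}|\varepsilon_i|$. By $(H_\varepsilon)$, we have $\mathbb E[M^4]\le n\,\mathbb E[\varepsilon^4]\le12nb^4$. On $D$, (6) and (7) give $|\widehat m_{\widehat h}-m(x_0)|\le C_mh_{\max}^\beta+M$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\mathbb E\Big[\big(\widehat m_{\widehat h}-m(x_0)\big)^2\mathbf 1_{D\setminus\Lambda}\Big]&\le2C_m^2h_{\max}^{2\beta}\,\mathbb P(\Lambda^c)+2\sqrt{\mathbb E[M^4]\,\mathbb P(\Lambda^c)}\\&\le\frac{6C_m^2h_{\max}^{2\beta}}{n^3}+\frac{12b^2}n.\end{aligned}\tag{12}$$

Finally, $12b^2\le\kappa\sigma^2/8\le\kappa\sigma^2\ln(n)/\varphi(h)$, because $n\ge2$ and $\varphi(h)\le1$. Adding the bounds (11) and (12) and minimising over $h\in\mathcal H_n$ proves (4). $\square$
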